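# How to Make Boosting of Weak Multiclass Base Classifiers Optimal by Rounding the Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a base classifier for $k$ groups always has accuracy at least $p=1/k+\delta$. Eibl and Pfeiffer bounded the guessing error of AdaBoost.M1W after $T$ rounds by a Chernoff bound, and boost-by-majority improves this to the binomial tail $P(\mathrm{Bin}(T,p)\le T/k)$. We show that this tail is still too large by a factor of order $k$. We give an algorithm, RampBoost, whose guessing error is at most $e/k$ times the tail when $k$ divides $T$. For all $k$, $\delta$ and $T$, its guarantee is within a factor 8 of the best possible for any rule that combines the base predictions. For $k\to\infty$ with $\delta=O(1/k)$ and $Tk\delta^2$ bounded away from zero, even the leading constant is optimal. We also determine the optimal training error for lists of every size up to a universal constant.

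## 1 Introduction

Let $\mathcal L=\{(x_1,g_1),\dots,(x_N,g_N)\}$ be a learning set with $x_i\in X$ and groups $g_i\in G=\{1,\dots,k\}$, where $k\ge2$. In round $t=1,\dots,T$ a boosting algorithm chooses a distribution $D_t$ on $\mathcal L$. It receives a base classifier $h_t:X\to G$ with weighted error
$$\epsilon_t=\sum_i D_t(i)\,I(h_t(x_i)\ne g_i),$$
where $I$ is the indicator function. We call the base learner *$p$-accurate* if $\epsilon_t\le1-p$ in every round. Throughout, $0<p<1$, and $S$ is a binomial variable with parameters $T$ and $p$.

AdaBoost.M1 [9] needs $p>1/2$. Eibl and Pfeiffer [6] introduced AdaBoost.M1W, later also known as SAMME [15], which needs only $p=1/k+\delta$ with $\delta>0$. They measured its performance by the *guessing error*, the fraction of examples whose true group gets a normalized score below $1/k$. Their main theorem gives
$$guesserr\le\prod_t e^{-\mathrm{KL}(1/k\,\|\,1-\epsilon_t)}\le e^{-\delta^2T},\tag{1}$$
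where $\mathrm{KL}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$.

Mukherjee and Schapire [13] showed that this assumption is in general too weak to bring the ordinary training error to zero. What it does allow is the elimination of wrong groups. Brukhim, Daniely, Mansour and Moran [4] showed that accuracy $1/(L+1)+\delta$ yields lists of $L$ groups that are correct on the whole learning set after $O(\delta^{-2}\ln N)$ rounds. Bressan et al. [3] extended these thresholds to general costs. The guessing error corresponds to $L=k-1$.

The best earlier bound known to us comes from Freund's boost-by-majority algorithm [8], run with threshold $1/k$ as a drifting game [14]:
$$guesserr\le P(S\le T/k).\tag{2}$$
For two groups boost-by-majority is optimal, apart from the treatment of ties.

In this paper we show that (2) is far from optimal for many groups, and we find the right bound. Section 2 derives the algorithm. Section 3 proves its guarantee and matching lower bounds against arbitrary combination rules, and treats lists of every size. It also shows that a new output line alone divides (1) by $k$. Section 4 compares the bounds.

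## 2 Derivation of RampBoost

To score the true group above $1/k$, it is enough to delete one wrong group and spread the score evenly over the others. A threshold on the votes deletes *every* group with at most $T/k$ votes, and there may be many of these. We will delete only as many groups as necessary.

Fix a list size $1\le L<k$. Suppose that we have deletion probabilities $w(x,g)\in[0,1]$ with
$$\sum_g\bigl(1-w(x,g)\bigr)\le L\quad\text{for all }x.\tag{3}$$
We round them by systematic sampling [11]. Place half-open intervals of lengths $1-w(x,1),\dots,1-w(x,k)$ consecutively in $[0,L)$. For $\xi\in[0,1)$, let $H_\xi(x)$ consist of the groups whose interval contains one of $\xi,\xi+1,\dots,\xi+L-1$.

Then $|H_\xi(x)|\le L$. For uniform $\xi$, the group $g$ is missing with probability $w(x,g)$. Hence the best $\xi$ satisfies
$$\frac1N\sum_i I\bigl(g_i\notin H_\xi(x_i)\bigr)\le\frac1N\sum_i w(x_i,g_i).\tag{4}$$
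It is found by sorting $2N$ endpoints modulo 1, and the resulting classifier is deterministic.

It remains to choose $w$. Let $s_t(x,g)$ be the number of votes for $g$ among $h_1(x),\dots,h_t(x)$. For a parameter $u>T/(L+1)$ we take $w(x,g)=\phi_T(s_T(x,g))$, where $\phi_T$ is the ramp
$$\phi_T(s)=\min\{1,\gamma\,(u-s)_+\},\qquad \gamma=\max_{L<j\le k}\frac{j-L}{ju-T}.\tag{5}$$
To check (3), let $j$ be the number of groups with $w(x,g)<1$. If $j\le L$, then (3) is clear. Otherwise these groups have at most $T$ votes together, so their values of $w$ sum to at least $\gamma(ju-T)\ge j-L$. This gives (3). Embrechts and Puccetti [7] used ramps in a similar way to bound sums of dependent risks.

We choose the distributions $D_t$ by the potential method of [8, 14], with the ramp as final loss. The algorithm is shown in Fig. 1.

---

**Input:** learning set $\mathcal L$, accuracy $p$, list size $L$, number of rounds $T$, parameter $u>T/(L+1)$.

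**Initialization:** define $\phi_T$ by (5), and $\phi_{t-1}(s)=p\,\phi_t(s+1)+(1-p)\,\phi_t(s)$.

**For** $t=1,\dots,T$:

- With $s_i=s_{t-1}(x_i,g_i)$, set $D_t(i)=\bigl(\phi_t(s_i)-\phi_t(s_i+1)\bigr)/Z_t$, where $Z_t$ is the sum of the numerators. If $Z_t=0$, use any distribution.
- Obtain $h_t$ from the base learner with distribution $D_t$.

**Output:** the list classifier $H_\xi$ for $w(x,g)=\phi_T(s_T(x,g))$ and the best $\xi$.

---

**Fig. 1.** Algorithm RampBoost.

## 3 Theoretical Analysis of RampBoost

**Definition 1.** For a score $f:X\times G\to[0,1]$ with $\sum_g f(x,g)=1$, and for a list classifier $H$ with $|H(x)|\le L$, set
$$guesserr=\frac1N\sum_i I\bigl(f(x_i,g_i)\le 1/k\bigr),\qquad err_L=\frac1N\sum_i I\bigl(g_i\notin H(x_i)\bigr).$$

Unlike [6], we count ties as errors, since otherwise the constant score $1/k$ would be perfect. Our upper bounds therefore hold for the definition in [6] as well.

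At most $k-1$ groups can score above $1/k$. Conversely, a list can be filled up to $k-1$ groups, each with score $1/(k-1)$. So minimizing $guesserr$ is the same problem as minimizing $err_{k-1}$, and we identify the two.

**Definition 2.** A *booster* knows $\mathcal L$, $p$ and $T$, chooses $D_1,\dots,D_T$ adaptively, and outputs $H(x)=\Phi(h_1(x),\dots,h_T(x))$. The map $\Phi$ into lists of size at most $L$ is arbitrary and may depend on $\mathcal L$ and on the whole run. Let $V_L=V_L(k,p,T)$ be the infimum of the bounds on $err_L$ that a booster can guarantee for all learning sets and all $p$-accurate base learners.

Our bounds use the quantities
$$J(u)=E(u-S)_+,\qquad \beta(x)=\inf_{u>x}\frac{J(u)}{u-x}.$$
The function $\beta$ is known from tail inequalities [2] and as a buffered probability [12]. Clearly $P(S\le x)\le\beta(x)\le1$.

**Theorem 1.** *Let $k\ge2$, $T\ge1$ and $p=1/k+\delta$ with $\delta\in(0,1-1/k)$.*

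*(a) If $\epsilon_t\le1-1/k-\delta$ for all $t$, then RampBoost with $L=k-1$ and a suitable $u$ satisfies*
$$guesserr\le\min\Bigl\{\frac{\beta(T/k)}{k},\ P(S\le T/k)\Bigr\}.$$
*If $k$ divides $T$, this is at most $\frac ek\,P(S\le T/k)$.*

*(b) No booster has a much better guarantee:*
$$V_{k-1}\ge\frac{\beta(T/k)}{8k}.$$

*(c) Fix $A\ge1$. As $k\to\infty$, uniformly over $\delta\le A/k$ and $T\ge1/(Ak\delta^2)$,*
$$V_{k-1}=(1-o(1))\,\frac{\beta(T/k)}{k}.$$

We prepare the proof with four lemmas. The first analyzes the algorithm.

**Lemma 1.** *There is a $u$, depending only on $N,k,L,p,T$, for which RampBoost with any $p$-accurate base learner satisfies*
$$err_L\le\inf_u E\,\phi_T(S)\le\inf_u\gamma J(u),$$
*where the infima are over $u>T/(L+1)$.*

*Proof.* Every $\phi_t$ is nonincreasing, so the weights are nonnegative. For $I\in\{0,1\}$ we have
$$\phi_t(s+I)-\phi_{t-1}(s)=(p-I)\bigl(\phi_t(s)-\phi_t(s+1)\bigr).$$
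Thus round $t$ changes the total potential $\sum_i\phi_t(s_t(x_i,g_i))$ by $Z_t(p-1+\epsilon_t)\le0$. With (4) we get $err_L\le\phi_0(0)=E\phi_T(S)\le\gamma J(u)$ for every $u$. Since $err_L$ is a multiple of $1/N$, it suffices to come close enough to the infimum. □

Write $b_n(s)$ for the binomial probabilities with parameters $n,p$, and $b^q_n(s)$ for those with parameters $n,q$. We use two published inequalities, valid for $n\ge1$ and $0<q<1$:
$$\max_s b_n^q(s)\le\frac{0.47}{\sqrt{nq(1-q)}},\qquad b^q_n(nq)\ge\frac1{\sqrt{8nq(1-q)}}\quad\text{if }nq\in\mathbb Z.\tag{6}$$
The first is from [1] and the second is [5, Lemma 17.5.1]. For $q<p$ put
$$\alpha=\ln\frac{p(1-q)}{q(1-p)},\qquad d=\mathrm{KL}(q\|p)=\ln(1-q+qe^\alpha)-q\alpha,\qquad z_s=\alpha(s-Tq).$$
Substitution gives
$$b_n(s)=e^{-nd+\alpha(s-nq)}\,b_n^q(s).\tag{7}$$

**Lemma 2.** *For $0<q<p$,*
$$\beta(Tq)\le e^{-Td}\min\Bigl\{1,\ \frac{0.47\,(\alpha+e)}{\alpha\sqrt{Tq(1-q)}}\Bigr\}.\tag{8}$$
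*If $Tq$ is an integer, then also $\beta(Tq)\le e\,P(S\le Tq)$.*

*Proof.* (i) Take $u=Tq+1/\alpha$. By (7),
$$\beta(Tq)\le e^{-Td}\sum_s b^q_T(s)\,(1-z_s)_+e^{z_s}.$$
The function $(1-z)_+e^z$ is unimodal, with maximum 1 and integral $e$. Its sum over a grid of spacing $\alpha$ is therefore at most $1+e/\alpha$. Together with (6) this gives (8).

(ii) The second claim is a standard log-concavity argument, as in [2]. Let $n=Tq$, $F(t)=P(S\le t)$ and $a=\ln(F(n+1)/F(n))>0$. Since $F$ is log-concave on the integers, $F(t)\le F(n)e^{a(t-n)}$ for all real $t$. Hence
$$\beta(n)\le aJ(n+1/a)=a\int_{-\infty}^{n+1/a}F(t)\,dt\le eF(n).\qquad\square$$

For the lower bounds we construct votes that are plausible for several groups at once. A *vote process* on $j$ groups is a distribution $\mu$ on words $\omega\in\{0,1,\dots,j\}^T$, where 0 is a blank vote. For $\omega$ in its support and $1\le g\le j$, let $\mu_t(g)$ be the conditional probability that vote $t$ is $g$, given $\omega_1,\dots,\omega_{t-1}$. Put
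$$W_g(\omega)=\prod_{t:\ \omega_t=g}\frac{\mu_t(g)}p\ \prod_{t:\ \omega_t\ne g}\frac{1-\mu_t(g)}{1-p}.$$

**Lemma 3.** *Let $L<j\le k$. Suppose that $W_g\le\Lambda_g$ for $g=1,\dots,j$ on a nonempty subset $\mathcal E$ of the support of $\mu$. Then*
$$V_L\ge\frac{(j-L)\,\mu(\mathcal E)}{\Lambda_1+\dots+\Lambda_j}.$$

*Proof.* (i) For each $g$ define a process $P_g$ as follows. At each step it votes $g$ with probability $p$. Otherwise it draws from the conditional law of the next vote under $\mu$, given the past and given that this vote is not $g$. Where that law is undefined, it votes blank. Then $P_g(\omega)=\mu(\omega)/W_g(\omega)$ on the support of $\mu$. With $\Lambda=\sum_g\Lambda_g$ and $\pi_g=\Lambda_g/\Lambda$, we get
$$\pi_gP_g(\omega)\ge\mu(\omega)/\Lambda\quad\text{for }\omega\in\mathcal E.$$

(ii) Take $N$ distinct points, at least $\lfloor N\pi_g\rfloor$ of them in group $g$. In each round the base learner gives a vote to every point. The classifier $h_t$ outputs this vote, with a blank replaced by 1.

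A *cell* consists of all points with the same group and the same past votes. Consider a cell of group $g$ with $n$ points. Each vote other than $g$ is given to $\lfloor n\nu\rfloor$ points, where $\nu$ is its conditional probability under $P_g$. At least $pn$ points remain and receive the vote $g$. We choose these to be the points of the cell with the largest $D_t$-weights. They carry at least a fraction $p$ of the weight of the cell, so this learner is $p$-accurate.

(iii) By induction on the rounds, the final cell $(g,\omega)$ has at least $N\pi_gP_g(\omega)-T-1$ points. All points with the word $\omega$ get the same list, and this list misses at least $j-L$ of the groups $1,\dots,j$. So in every run
$$err_L\ge(j-L)\sum_{\omega\in\mathcal E}\Bigl(\frac{\mu(\omega)}\Lambda-\frac{T+1}N\Bigr).$$
Now let $N\to\infty$. □

**Lemma 4.** *For every integer $j$ with $L<j\le k$ we have $V_L\ge\frac18(1-L/j)\,\beta(T/j)$.*

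*Proof.* Put $q=1/j$ and $\beta=\beta(Tq)$. If $p\le q$, apply Lemma 3 with accuracy $q$ and independent uniform votes. Then $W_g=1$, so $V_L\ge1-L/j$. From now on let $p>q$.

(i) Draw the votes without replacement from an urn with $R=T+r$ balls, of which $M_g$ have colour $g$. The probability $\mu_t(g)$ depends only on $t$ and on the number of earlier votes for $g$. So if $\omega$ has $s$ votes for $g$, then
$$W_g(\omega)=\frac{\binom r{M_g-s}\big/\binom R{M_g}}{p^s(1-p)^{T-s}}=\frac{b_r(M_g-s)}{b_R(M_g)}\le\Lambda_g:=\frac{\max_i b_r(i)}{b_R(M_g)}.$$
By Lemma 3 it suffices to find an urn for which the average $\bar\Lambda$ of the $\Lambda_g$ satisfies $\beta\bar\Lambda\le8$.

(ii) Let $e^\alpha>2$. Write $Tq=n+\theta$ with $n$ an integer and $0\le\theta<1$, and write $b=b_T$. Take $r=0$ and $M_g\in\{n,n+1\}$. Then
$$\bar\Lambda=\frac{1-\theta}{b(n)}+\frac\theta{b(n+1)}.$$
For $0\le s\le n$,
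$$\frac{b(s+1)}{b(s)}=e^\alpha\frac{(T-s)q}{(s+1)(1-q)}\ge\frac{2(n+\theta)}{s+1}.$$
Hence $b(n-i)\le2^{-i}b(n)$ for $i\ge0$, and $\theta b(n)\le b(n+1)/2$. The choices $u=n+1$ and $u=n+2$ in the definition of $\beta$ give
$$(1-\theta)\beta\le J(n+1)\le b(n)\sum_{i\ge0}(i+1)2^{-i}=4b(n),$$
$$\theta\beta\le\theta J(n+2)\le b(n+1)+\theta b(n)\sum_{i\ge0}(i+2)2^{-i}\le4b(n+1).$$
So $\beta\bar\Lambda\le8$.

(iii) Let $e^\alpha\le2$. We need three elementary estimates:
$$jd\le1-\ln2,\qquad d\le0.64\,q(1-q)\alpha^2,\qquad \frac{q(1-q)}{p(1-p)}\le\frac98.$$
The first follows from $d\le q(e^\alpha-1-\alpha)$. For the second, the second derivative of $\ln(1-q+qe^a)$ is at most $q(1-q)e^a$ for $a\ge0$, so $d\le q(1-q)(e^\alpha-1-\alpha)$. The third ratio equals $e^{-\alpha}(1-q+qe^\alpha)^2\le e^{-\alpha}(1+e^\alpha)^2/4$.

Choose an integer $r\in[\frac1{2d},\frac1{2d}+j)$ such that $j$ divides $R$, and let $M_g=Rq$. Then $e^{rd}\le e^{3/2}/2$ and $R/r\le1+2Td$. By (6) and (7),
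$$\bar\Lambda\le0.47\,e^{Rd}\sqrt{\frac{8Rq(1-q)}{rp(1-p)}}\le3.16\,e^{Td}\sqrt{1+2Td}.\tag{9}$$
By (8) and the second estimate,
$$\beta\le e^{-Td}\min\Bigl\{1,\frac{1.82}{\sqrt{2Td}}\Bigr\}\le\frac{2.08\,e^{-Td}}{\sqrt{1+2Td}}.\tag{10}$$
The product of these bounds is less than 8. □

*Proof of Theorem 1(a) and (b).* For $L=k-1$ we have $\gamma=1/(ku-T)$, so $\inf_u\gamma J(u)=\beta(T/k)/k$. For $u=\lfloor T/k\rfloor+1$ we have $\phi_T(s)\le I(s\le T/k)$ at all integers $s$. Thus (a) follows from Lemmas 1 and 2. Part (b) is Lemma 4 with $j=k$. □

*Proof of Theorem 1(c).* By (a), only the lower bound is needed. We first construct a nearly extremal law for the votes of a single group. We then fit $k$ copies of it into one vote process.

Take any sequence of admissible parameters with $k\to\infty$. It suffices to prove the bound along a subsequence. Put $q=1/k$, $\beta=\beta(Tq)$ and $v=Tq\alpha^2$. Since $e^\alpha=1+k\delta/(1-p)$, the assumptions give $p=O(q)$ and $\alpha=O(1)$, and $v$ is bounded away from zero. All constants below are independent of the position in the sequence.

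(i) *A limit measure.* Along a subsequence there is a $c_0>0$ with
$$P(z_S\le-c_0)\ge c_0\,e^{-Td}/\sqrt v.\tag{11}$$
Indeed, if $Tq$ stays bounded, then $-z_0=v/\alpha$ and $b_T(0)=(1-p)^T$ are bounded away from zero. If $Tq\to\infty$, consider the integers $s$ with $-2-\alpha\le z_s\le-1$. There are at least $1/\alpha$ of them. They satisfy $|s-Tq|=O(\sqrt{Tq})$, so $b_T^q(s)$ has order $1/\sqrt{Tq}$ by Stirling's formula. Then (7) gives (11).

By (8), (11) and $\beta\ge P(z_S\le0)$, the number $\beta$ has exact order $e^{-Td}/\sqrt v$. Let $\lambda_k$ be the law of $z_S$ divided by $\beta$. By (6) and (7),
$$\lambda_k([z,z+1])\le Ce^z\quad\text{for all real }z.\tag{12}$$
Pass to a subsequence on which $\lambda_k$ converges vaguely to a measure $\lambda$. By (12), the integrals converge for every continuous function of size $O((1+|z|)\min\{1,e^{-2z}\})$. From (11) and the definition of $\beta$ we get
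$$\lambda((-\infty,0))>0,\qquad\int(y-z)_+\,d\lambda(z)\ge y\quad\text{for all }y>0.\tag{13}$$
Letting $y\to\infty$ shows that $\lambda$ has total mass at least 1.

Fix $\varepsilon\in(0,1/2)$. Choose a real $y$ and $\theta\in[0,1]$ such that $\psi_0(z)=I(z<y)+\theta I(z=y)$ has $\lambda$-integral $1-\varepsilon$. Then $\int z\psi_0\,d\lambda<0$. For $y\le0$ this follows from the first part of (13). For $y>0$ the integral equals $y(1-\varepsilon)-\int(y-z)_+d\lambda\le-\varepsilon y$.

As $\eta\to\infty$, the continuous functions
$$\psi(z)=\min\bigl\{1,\ (\theta+(1-\theta)/\eta)\,e^{-\eta(z-y)}\bigr\}$$
converge pointwise to $\psi_0$. By dominated convergence we can fix $\eta\ge2$ and $\kappa>0$ such that, for large $k$,
$$m:=E\psi(z_S)\ge(1-2\varepsilon)\beta,\qquad E[z_S\psi(z_S)]\le-2\kappa m.\tag{14}$$

(ii) *The votes for one group.* Regard $S$ as the sum of independent Bernoulli($p$) bits $I_1,\dots,I_T$, with partial sums $S_t$. Let $Q$ be the law of the bits that has density $\psi(z_S)/m\le1/m$. By (12) and (14),
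$$E_Qz_S\le-2\kappa,\qquad Q(z_S\in[z,z+1])\le C'e^{-|z|}.\tag{15}$$
For $t<T$, the $Q$-probability of $I_{t+1}=1$ given the past depends only on $c=S_t$. We call it $a_t(c)$. With $\Gamma(c)=E[\psi(z_S)\mid S_{t+1}=c]$ it is the Doob transform
$$a_t(c)=\frac{p\,\Gamma(c+1)}{p\,\Gamma(c+1)+(1-p)\,\Gamma(c)}.$$
The form of $\psi$ gives $e^{-\eta\alpha}\le\Gamma(c+1)/\Gamma(c)\le1$, and hence
$$p(1-\eta\alpha)\le a_t(c)\le p.\tag{16}$$
The law $Q$ is exchangeable. Therefore $a_t(S_t)=Q(I_T=1\mid I_1,\dots,I_t)$ is a $Q$-martingale for $t<T$, and
$$(T-t)\,a_t(c)=E_Q[S\mid S_t=c]-c.\tag{17}$$

(iii) *The early votes.* If $v\le k^{1/3}$, put $r=T$. Otherwise put $r=\lceil k^{1/4}/(q\alpha^2)\rceil$, which is $o(T)$. In both cases $rq\alpha^2=O(k^{1/3})$. Let $\tau=T-r$. Draw the first $\tau$ votes without replacement from an urn with $T$ balls, of which $M_g\in\{\lfloor Tq\rfloor,\lceil Tq\rceil\}$ have colour $g$.

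Call a count $c\in\{0,\dots,\tau\}$ *typical* if $|c-\tau q|\le\sqrt{rq}\,\ln k$. We claim the following for large $k$.

1. With probability $1-o(1)$, all $k$ counts at time $\tau$ are typical.
2. A 0/1 word of length $\tau$ with a typical count is the indicator word of colour $g$ with probability at most $1+\varepsilon$ times its $Q$-probability.
3. For typical $c$ we have $E_Q[z_S\mid S_\tau=c]\le-\kappa$.

These claims are immediate if $\tau=0$, so let $v>k^{1/3}$. Then $rq$ is at least of order $k^{1/4}$. The number of balls of colour $g$ left in the urn is hypergeometric with mean $rq+O(1)$. Binomial Chernoff bounds remain valid without replacement [10, Theorem 4]. So each count is atypical with probability $e^{-\Omega(\ln^2k)}$, and a union bound proves claim 1.

For the other claims put $\ell_c(s)=\binom r{s-c}/\binom Ts$. A word with $c$ ones has probability $\ell_c(M_g)$ in the urn and probability $E_Q\ell_c(S)$ under $Q$. On the support of $\ell_c$, the ratio
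$$\frac{\ell_c(s+1)}{\ell_c(s)}=\frac{s+1}{s+1-c}\cdot\frac{r+c-s}{T-s}$$
is nonincreasing in $s$, because both factors are. Thus $\ell_c$ is log-concave.

Put $\zeta=\ln k/\sqrt{rq}\le\alpha k^{-1/8}\ln k$. Let $c$ be typical and $|z_s|\le\ln k$, so that $|s-Tq|\le\sqrt{rq}\ln k$. Up to factors $1+O(\zeta)$, the terms $s+1$, $s+1-c$, $r+c-s$ and $T-s$ equal $Tq$, $rq$, $r(1-q)$ and $T(1-q)$. So the ratio is $1+O(\zeta)$. Since $|z_{M_g}|\le\alpha$, it follows that
$$\Bigl|\ln\frac{\ell_c(s)}{\ell_c(M_g)}\Bigr|\le C''k^{-1/8}(\ln k)(|z_s|+\alpha)\quad\text{for }|z_s|\le\ln k.$$
By log-concavity, the same bound without the absolute value on the left holds for all $s$. Hence $\ell_c(s)/\ell_c(M_g)\to1$ uniformly for $|z_s|\le\ln k$, and this quotient is at most $2e^{|z_s|/2}$ everywhere. The tail bound in (15) now gives
$$E_Q\Bigl[(1+|z_S|)\,\Bigl|\frac{\ell_c(S)}{\ell_c(M_g)}-1\Bigr|\Bigr]\to0,$$
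uniformly in $g$ and in typical $c$. This proves claim 2. It also proves claim 3, because $E_Q[z_S\mid S_\tau=c]=E_Q[z_S\ell_c(S)]/E_Q\ell_c(S)$.

(iv) *The late votes.* Let $c_t(g)$ be the count of $g$ after $t$ votes. For $\tau\le t<T$ put $Y_t=\sum_ga_t(c_t(g))$. As long as $Y_t\le1$, vote $t+1$ is $g$ with probability $a_t(c_t(g))$, and blank with probability $1-Y_t$. If $Y_t>1$, we stop and make all remaining votes blank. This completes the definition of the vote process $\mu$.

Let $\mathcal E$ be the event that all counts at time $\tau$ are typical and that we never stop. Condition on early votes with typical counts. By (17), claim 3 and $\sum_gc_\tau(g)=\tau$,
$$Y_\tau\le\frac1r\sum_g\Bigl(Tq-\frac\kappa\alpha-c_\tau(g)\Bigr)=1-\frac{k\kappa}{\alpha r}.$$

By (ii), each summand of $Y_t$, frozen when we stop, is a martingale. Before stopping, its next increment has the form $\Delta_g\bigl(I(\omega_{t+1}=g)-a_g\bigr)$, where $a_g=a_t(c_t(g))$ and $\Delta_g$ is determined by the past. The events $\omega_{t+1}=g$ are disjoint. So the increment of $Y_t$ has conditional variance
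$$\sum_ga_g\Delta_g^2-\Bigl(\sum_ga_g\Delta_g\Bigr)^2\le\frac1{1-p}\sum_ga_g(1-a_g)\Delta_g^2.$$
The last sum consists of the conditional variances of the $k$ summands. By (16), each summand stays in an interval of length $p\eta\alpha$, so its conditional variances have expected total at most $(p\eta\alpha)^2$. By Kolmogorov's maximal inequality for martingales, the probability of stopping is at most
$$\frac{k(p\eta\alpha)^2}{1-p}\Bigl(\frac{\alpha r}{k\kappa}\Bigr)^2=O\Bigl(\frac{(rq\alpha^2)^2}k\Bigr)=O(k^{-1/3}).$$
With claim 1 we obtain $\mu(\mathcal E)\to1$.

(v) *Conclusion.* On $\mathcal E$, the numerator of $W_g$ is the urn probability of the early indicator word of $g$, multiplied by the conditional $Q$-probability of its continuation. By claim 2, $W_g$ is at most $1+\varepsilon$ times the density of $Q$. Hence $W_g\le(1+\varepsilon)/m$. Lemma 3 and (14) give
$$V_{k-1}\ge\frac{\mu(\mathcal E)\,m}{k(1+\varepsilon)}\ge(1-o(1))\,\frac{1-2\varepsilon}{1+\varepsilon}\cdot\frac\beta k.$$
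Since $\varepsilon$ was arbitrary, (c) follows. □

The result generalizes to every list size and every accuracy.

**Theorem 2.** *Let $1\le L<k$, $0<p<1$ and $T\ge1$, and put*
$$B_L=\max_{j=L+1,\dots,k}\Bigl(1-\frac Lj\Bigr)\beta(T/j).$$
*Then $B_L/8\le V_L\le2B_L$, and RampBoost achieves the upper bound.*

*Proof.* The lower bound is Lemma 4. By Lemma 1 it remains to show that $\inf_u\gamma J(u)\le2B_L$.

Put $u_0=T/L$, $F=P(S\le u_0)$ and $x^*=E[S\mid S\le u_0]$. Then $J(u)\ge F\cdot(u-x^*)$ for all $u$, with equality at $u_0$. The maximum in (5) is attained at $j=L+1$ if $u\le u_0$, and at $j=k$ if $u\ge u_0$.

(i) Suppose $x^*\ge x:=T/(L+1)$. Then $(u-x^*)/(u-x)$ is nondecreasing in $u>x$. So the infimum defining $\beta(x)$ can be restricted to $u\le u_0$. On this range $\inf\gamma J(u)=\beta(x)/(L+1)\le B_L$.

(ii) Suppose $x^*\le x:=T/k$. Then $(u-x^*)/(u-x)$ is nonincreasing in $u>x$. So the infimum defining $\beta(x)$ can be restricted to $u\ge u_0$. On this range $\inf\gamma J(u)=(1-L/k)\beta(x)\le B_L$.

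(iii) Otherwise $j=\lfloor T/x^*\rfloor$ satisfies $L<j\le k$. Since $T/j\ge x^*$, we have $\beta(T/j)\ge F$. At $u=u_0$ we have $\gamma=L/T$, and so
$$\gamma J(u_0)=\Bigl(1-\frac{Lx^*}T\Bigr)F\le\Bigl(1-\frac L{j+1}\Bigr)F\le2\Bigl(1-\frac Lj\Bigr)F\le2B_L.\qquad\square$$

RampBoost has to know $p$ and $T$, but the factor $1/k$ can be gained without them. Recall that AdaBoost.M1W starts from uniform weights and uses
$$\alpha_t=\ln\frac{(k-1)(1-\epsilon_t)}{\epsilon_t},\qquad D_{t+1}(i)\propto D_t(i)\,e^{-\alpha_tI(h_t(x_i)=g_i)}.$$
Its weighted vote is $f(x,g)=\sum_t\alpha_tI(h_t(x)=g)$.

**Theorem 3.** *Run AdaBoost.M1W, and suppose $0<\epsilon_t<1$ for all $t$. Replace its output by $H_\xi$ with $L=k-1$, the best $\xi$, and $w(x,g)=e^{-f(x,g)}/\sum_{g'}e^{-f(x,g')}$. Then*
$$guesserr\le\frac1k\prod_te^{-\mathrm{KL}(1/k\,\|\,1-\epsilon_t)}.$$

*Proof.* Condition (3) holds with equality. The inequality of arithmetic and geometric means gives $w(x,g)\le\frac1k\exp\bigl(-f(x,g)+\sum_t\alpha_t/k\bigr)$. As in [6], unrolling the update rule gives
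$$\frac1N\sum_ie^{-f(x_i,g_i)+\sum_t\alpha_t/k}=\prod_te^{\alpha_t/k}\bigl((1-\epsilon_t)e^{-\alpha_t}+\epsilon_t\bigr)=\prod_te^{-\mathrm{KL}(1/k\,\|\,1-\epsilon_t)}.$$
Now apply (4). □

## 4 Comparison of the Bounds

Table 1 lists the guarantees for $p=1/k+\delta$, with $d=\mathrm{KL}(1/k\,\|\,p)$.

**Table 1.** Bounds on the guessing error when $k$ divides $T$.

| Method | Needs $p$ and $T$ | Bound |
|---|---|---|
| AdaBoost.M1W [6] | no | $e^{-Td}$ |
| Boost-by-majority [8, 14] | yes | $P(S\le T/k)$ |
| AdaBoost.M1W with new output (Theorem 3) | no | $e^{-Td}/k$ |
| RampBoost (Theorem 1a) | yes | $\beta(T/k)/k\le\frac ekP(S\le T/k)$ |
| Lower bound for all boosters (Theorem 1b) | – | $\beta(T/k)/(8k)\ge\frac1{8k}P(S\le T/k)$ |

For very weak base classifiers the optimum has an elementary form. If $\delta\le1/(3k)$, then $e^\alpha\le2$. So (9) with Lemma 3, and (10) with Theorem 1(a), give for all $k$ and $T$
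$$\frac{0.31\,e^{-Td}}{k\sqrt{1+2Td}}\ \le\ V_{k-1}\ \le\ \frac{2.08\,e^{-Td}}{k\sqrt{1+2Td}}.$$
In this range no combination rule improves the exponent $d$, and the guarantee $e^{-Td}$ of (1) exceeds the optimum by a factor of exact order $k\sqrt{1+Td}$.

The factor $k$ has a simple meaning. Deleting the rarest group gives guessing error at most $1/k$ without any boosting, and the bound $e^{-Td}$ needs $(\ln k)/d$ rounds to reach that level. The new bounds start at $1/k$ and decrease from there.

## 5 Conclusion and Future Work

We determined the smallest guessing error that can be guaranteed with $T$ base classifiers that are better than random guessing. It is $\beta(T/k)/k$ up to a factor 8 for all parameters, and up to a factor $1-o(1)$ in the many-group regime of Theorem 1(c). RampBoost achieves this bound, which improves on boost-by-majority by a factor of order $k$. It is also optimal up to a factor 16 for every list size.

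Like the theorem of Eibl and Pfeiffer, these results concern the learning set. The lower bounds use large $N$, so they limit guarantees that hold for all sample sizes. We have not determined the dependence on $N$, or the exact constant for a fixed $k\ge3$.
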